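# Bootstrapping heavy tails without a second-order condition: worst-case and typical coverage, net of bias, of percentile intervals for high quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loss data often contain ties, rounded values and gaps. The theory of full-sample bootstrap intervals for high quantiles rests on a second-order condition that makes such features negligible near the threshold. We determine what remains when this condition is dropped. The observations are independent draws from any distribution in the Fréchet domain of attraction, $k$ is an intermediate sequence, and the tail probability is $o(k/n)$. The target is the population value of the quantile estimator, or the true quantile whenever the deterministic bias is negligible. First, a percentile limit with nominal error $a$ has asymptotic error at most $\beta(a)$, where $\beta$ is the Kendall distribution function of the Gaussian copula with correlation $-1/\sqrt2$. Second, we construct a distribution with a smooth density that attains this bound along sample sizes at which the bias is zero. Evaluated numerically, the worst-case coverage of the nominal 95% interval is about 76.5%. For the data tilting, normal, basic and studentized intervals, the worst-case coverage is zero. Third, the bad cases are rare. For every distribution in the domain and almost every $\eta\in(0,1)$, the bootstrap with $k=\lfloor n^\eta\rfloor$ is consistent, and the percentile interval is asymptotically exact, along a set of sample sizes of logarithmic density one.

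**Keywords:** Coverage probability; Data tilting; Full-sample bootstrap; High quantile; Hill estimator; Kendall distribution; Rounded data

## 1 Introduction

An insurer who estimates a loss level beyond the range of past claims extrapolates from the $k$ largest of them. The next largest claim serves as the threshold, and this one observation enters the estimate with about the same weight as the other $k$ together. If claims cluster at round figures, or if some range of amounts hardly occurs, its sampling distribution may be far from normal. It is then natural to ask how much confidence a reported interval deserves.

Litvinova and Silvapulle (2018, 2020) established consistency of the full-sample bootstrap for the Hill estimator and for high quantiles, and studied the percentile interval. In their simulations it did better than the other bootstrap intervals and, overall, better than the data tilting interval of Peng and Qi (2006). For other extreme value estimators see de Haan and Zhou (2024), and for time series see Jentsch and Kulik (2021). The results just cited for independent data assume second-order regular variation and restrict the growth of $k$. These assumptions serve two purposes. They control the deterministic bias, and they make the quantile function almost linear across the range in which the threshold fluctuates. Sasaki and Wang (2022), among others, address the bias. Our subject is the local linearity, which concerns the sampling error that the bootstrap is meant to estimate.

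Irregular behaviour is known to be possible. The mean of the $k$ largest log-observations is asymptotically normal throughout the Fréchet domain (Csörgő and Mason 1985), but the Hill estimator need not be (Csörgő and Viharos 1995; see also de Haan and Resnick 1998). The bootstrap can be inconsistent for a central quantile when the density jumps (Huang *et al.* 1996) or the data are discrete (Jentsch and Leucht 2016). Limit laws of bootstrap probabilities of a region are not uniform at a corner of the region (Liu and Singh 1997; see also Efron and Tibshirani 1998). To our knowledge, neither the worst-case nor the typical coverage of bootstrap intervals over the Fréchet domain has been determined.

In this paper we assume only a regularly varying tail, an intermediate sequence $k$, and a tail probability of order $o(k/n)$. Coverage refers to the population value of the estimator, and hence to the true quantile when the bias is negligible. We find the exact asymptotic worst-case error of each percentile limit. For the two-sided interval we characterize the worst case and enclose it between explicit bounds, about 0.0007 apart at the 95% level; we do not obtain it in closed form. The example that attains the worst case also drives the coverage of the data tilting, normal, basic and studentized intervals to zero along a subsequence. Finally, we give a necessary and sufficient condition for both percentile limits to be asymptotically exact. Every distribution in the domain satisfies it for most pairs $(n,k)$, counted on the logarithmic scale. The data tilting and normal intervals do not share this exactness for most pairs.

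Two ideas come from other fields. The two-sided bound combines the Gaussian isoperimetric inequality with a gradient bound for Gaussian smoothing found in Bakry and Ledoux (1996). The result for most $(n,k)$ uses Minty's (1962) parametrization of a monotone graph and the fact that a Lipschitz graph is nearly straight at most positions and scales (Dorronsoro 1985; Jones 1990).

## 2 Notation and preliminaries

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Only the right tail matters, so we replace $X_i$ by $\max(X_i,1)$. Let $U(t)=F^{\leftarrow}(1-1/t)$, $x_{p_n}=U(1/p_n)$ and $d_n=k/(np_n)$. The estimators of Hill (1975) and Weissman (1978) are
$$\hat\gamma=k^{-1}\sum_{i=0}^{k-1}\log\frac{X_{n-i,n}}{X_{n-k,n}},\qquad \hat x=X_{n-k,n}\,d_n^{\hat\gamma}.$$
Their *population values* are
$$\gamma_n=\int_0^1\log\frac{U\{n/(ks)\}}{U(n/k)}\,ds,\qquad x_n^\circ=U(n/k)\,d_n^{\gamma_n}.$$
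We consider intervals for a nonrandom target $\tau_n$. All limits may be taken along a subsequence of sample sizes.

**Condition B:**

(B.1). $U(tx)/U(t)\to x^\gamma$ as $t\to\infty$, for all $x>0$ and some $\gamma>0$; that is, $F$ is in the Fréchet domain of attraction.

(B.2). $k\to\infty$, $k/n\to0$ and $d_n\to\infty$.

(B.3). $(k^{1/2}/\log d_n)\log(\tau_n/x_n^\circ)\to0$.

The target $\tau_n=x_n^\circ$ always satisfies (B.3). For $\tau_n=x_{p_n}$, (B.3) says that the deterministic bias is negligible.

A star marks a statistic computed from $n$ draws with replacement from the sample. We write $P^*$ for probability given the sample, and $P'$ for the joint probability. Let $\xi_n(a)=\inf\{x:P^*(\hat x^*\le x)\ge a\}$. For $0<a<1/2$, the *percentile interval* of nominal level $1-2a$ is $I_n(a)=[\xi_n(a),\xi_n(1-a)]$. Its two error probabilities are
$$\varepsilon_n^-(a)=P\{\tau_n<\xi_n(a)\},\qquad \varepsilon_n^+(a)=P\{\tau_n>\xi_n(1-a)\}.$$

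Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_a=\Phi^{-1}(1-a)$. We compare $I_n(a)$ with four other intervals. Put $R_n(x)=k^{1/2}\log(\hat x/x)/(\hat\gamma\log d_n)$.

- The *normal* interval is $\{x:|R_n(x)|\le z_a\}$.
- The *studentized* interval consists of the $x$ for which $R_n(x)$ lies between the conditional $a$- and $(1-a)$-quantiles of $k^{1/2}\log(\hat x^*/\hat x)/(\hat\gamma^*\log d_n)$.
- The *basic* interval is defined in the same way, without the factors $\hat\gamma$ and $\hat\gamma^*$.
- The *data tilting* interval consists of the values $\hat x(q)$ over probability vectors $q$ with $2n\sum q_i\log(nq_i)\le z_a^2$. Here, with $\delta_i=1\{X_i>X_{n-k,n}\}$,
$$\hat\gamma(q)=\frac{\sum q_i\delta_i\log(X_i/X_{n-k,n})}{\sum q_i\delta_i},\qquad \hat x(q)=X_{n-k,n}\Big(\frac{\sum q_i\delta_i}{p_n}\Big)^{\hat\gamma(q)}.$$

To describe $F$ near the threshold, let $\chi(y)=\gamma^{-1}\log U(e^y)$ for $y>0$, and $\chi(y)=0$ otherwise. Under (B.1), $\chi(y+x)-\chi(y)\to x$ locally uniformly in $x$ as $y\to\infty$. With $y_n=\log(n/k)$, define the *threshold profile*
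$$h_{n,k}(z)=k^{1/2}\{\chi(y_n+k^{-1/2}z)-\chi(y_n)\},$$
abbreviated to $h_n$. It belongs to the class $\mathcal H$ of nondecreasing functions $h:\mathbb R\to[-\infty,\infty]$ with $h(0)=0$. We identify functions that agree almost everywhere, and convergence in $\mathcal H$ means convergence at the continuity points of the limit. By Helly's theorem, $\mathcal H$ is a compact metrizable space. Let $\mathcal L\subset\mathcal H$ consist of the lines $h(z)=cz$, $0\le c\le\infty$.

## 3 Coverage of the full-sample bootstrap under the first-order condition

Let $W=(S,Z)$ be centred normal with $\operatorname{var}S=2$ and $\operatorname{var}Z=\operatorname{cov}(S,Z)=1$. Let $W'=(S',Z')$ be an independent copy. For $h\in\mathcal H$ put
$$\pi_h(s,z)=P\{s+S'\le h(z+Z')\},\qquad c(a)=\inf_{h\in\mathcal H}P\{a\le\pi_h(W)\le1-a\}.$$
Let $(V_1,V_2)$ be standard bivariate normal with correlation $-1/\sqrt2$ and distribution function $\Psi$. Define
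$$\beta(a)=P\{\Psi(V_1,V_2)\le a\}.$$
This is the Kendall distribution function (Genest and Rivest 1993) of the corresponding copula. Neither $c$ nor $\beta$ depends on $F$.

**Theorem 1.** *Suppose that Condition B holds, and let $0<a<1/2$. Then*
$$\limsup_n\varepsilon_n^\pm(a)\le\beta(a),\qquad \liminf_nP\{\tau_n\in I_n(a)\}\ge c(a).\tag{1}$$
*Moreover,*
$$1-\beta(a)-\Phi\big[-2z_a-\Phi^{-1}\{\beta(a)\}\big]\le c(a)\le1-\beta(a).\tag{2}$$

The next result shows that (1) cannot be improved, whatever nonrandom rule is used for $k$. This remains so when the density is smooth and the target is the true quantile.

**Theorem 2.** *Let $\gamma>0$, and let $k$ and $p_n$ be any sequences satisfying (B.2). There are sample sizes $n_1<n_2<\cdots$ and a distribution $F$, with a positive $C^\infty$ density on $(1,\infty)$ and $1-F(x)\sim x^{-1/\gamma}$, such that the following hold along $(n_j)$, with $\tau_n=x_{p_n}$, for every $0<a<1/2$.*

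*(a) The bias is zero: $\gamma_n=\gamma$ and $x_n^\circ=x_{p_n}$.*

*(b) All the inequalities in (1) are equalities.*

*(c) The coverage probabilities of the data tilting, normal, basic and studentized intervals have lower limit zero.*

We next ask when the nominal level is correct. For $h\in\mathcal H$, let
$$\lambda_h(x)=\sup\{z:z+h(z)\le x\},\qquad D(h)=\int\{\lambda_h(x)-x\lambda_h(1)\}^2\phi(x)\,dx.$$
The functional $D$ measures how far the graph of $h$ is from a straight line. It is continuous on $\mathcal H$ and vanishes exactly on $\mathcal L$ (Lemma A.4).

**Theorem 3.** *Suppose that Condition B holds. If $D(h_n)\to0$, then*
$$\varepsilon_n^-(a)\to a\quad\text{and}\quad\varepsilon_n^+(a)\to a\tag{3}$$
*for every $a\in(0,1/2)$. Conversely, if (3) holds for one such $a$, then $D(h_n)\to0$.*

Consider the usual second-order condition $\{U(tx)/U(t)-x^\gamma\}/A(t)\to x^\gamma(x^\rho-1)/\rho$, with $\rho<0$. It gives $\sup_{x\ge-1}|\chi(y_n+x)-\chi(y_n)-x|=O\{|A(n/k)|\}$; see Lemma A.5 of Litvinova and Silvapulle (2018). If $k^{1/2}A(n/k)\to0$, it follows that $h_n(z)\to z$ and that $x_{p_n}$ satisfies (B.3). In this case Theorem 3 gives their Proposition 1, without the restriction $\log d_n=o(k^{1/2})$.

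Most of the time, no smoothness assumption is needed. A set $\mathcal N$ of integers has *logarithmic density one* if $\sum_{n\in\mathcal N,\,n\le N}n^{-1}\sim\log N$.

**Theorem 4.** *Suppose only that (B.1) holds.*

*(a) For an absolute constant $C$ and all sufficiently large $N$,*
$$\sum_{n\le N}\sum_{k<n}\frac{D(h_{n,k})}{nk}\le C\log N.$$

*(b) For Lebesgue-almost every $\eta\in(0,1)$, the following is true. Let $k=\lfloor n^\eta\rfloor$, $d_n\to\infty$ and $\tau_n=x_n^\circ$. Along a set of sample sizes of logarithmic density one, (3) holds for every $a\in(0,1/2)$, and*
$$\sup_x\big|P^*(\hat x^*/\hat x\le x)-P(\hat x/x_n^\circ\le x)\big|\to0\quad\text{in probability}.\tag{4}$$

The weights in part (a) have total mass asymptotic to $(\log N)^2/2$, so the weighted average of $D$ is $O(1/\log N)$. Part (b) holds because the bootstrap adapts to the slope of the profile. The normal and data tilting intervals do not adapt.

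**Theorem 5.** *For every $\gamma>0$ there is a continuous $F$ satisfying (B.1) with the following property. Let $\eta\in(0,1)$, $k=\lfloor n^\eta\rfloor$, $d_n\to\infty$ and $\tau_n=x_n^\circ$. Along a set of sample sizes of logarithmic density one, (3) holds, whereas the coverage probabilities of the normal and data tilting intervals have upper limit at most $2\Phi(z_a/\sqrt2)-1$.*

Theorems 1, 2(b), 3 and 4 also hold for the Hill estimator, with (B.3) replaced by $k^{1/2}(\tau_n-\gamma_n)\to0$. In (4), the two ratios are then replaced by $\hat\gamma^*-\hat\gamma$ and $\hat\gamma-\gamma_n$. The proofs cover both estimators.

## 4 Size of the worst-case error

Let $u_0$ solve $\Psi(u_0,u_0)=a$. For $v\ge u_0$, let $u(v)$ solve $\Psi\{u(v),v\}=a$.

**Proposition 1.** *The function $\beta$ is continuous and strictly increasing on $(0,1)$, and*
$$\beta(a)=a+2\int_{u_0}^\infty\phi(v)\,\Phi\{v+\sqrt2\,u(v)\}\,dv.\tag{5}$$
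*As $a\downarrow0$,*
$$1-c(a)\sim\beta(a)\sim\Big(1+\frac{3\pi}4\Big)\,a\log\frac1a.$$

For $a=0.025$, numerical integration gives $u_0\approx-0.396$ and the following values.

| $\sqrt2\,v$ | 0 | 0.5 | 1 | 1.5 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $u(v)$ | −0.760 | −1.037 | −1.272 | −1.470 | −1.630 | −1.844 | −1.960 |

Simpson's rule in (5) then gives $\beta(0.025)\approx0.235$. The bounds in (2) differ by about 0.0007, so $c(0.025)\approx0.765$. The bound in Theorem 5 is about 0.834. These decimals are approximations without certified error bounds, and no proof uses them.

The worst case can be insured against. With $a'=\beta^{-1}(a)$, each limit of $I_n(a')$ has asymptotic error at most $a$ whenever Condition B holds. By Theorem 2, no larger $a'$ has this property. In the regular case $h_n(z)\to z$, the adjustment multiplies the length on the log scale by $z_{a'}/z_a$ asymptotically. By Proposition 1, this factor tends to one as $a\downarrow0$.

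## 5 Application to rounded data

Suppose that Pareto losses are rounded up to integers, so that $U(t)=\lceil t^\gamma\rceil$; see Matsui *et al.* (2013) on tail index estimation from such data. Take $k=\lfloor n^\eta\rfloor$, $d_n\to\infty$ and $\tau_n=x_n^\circ$, and let $\eta_0=2\gamma/(1+2\gamma)$. Near the origin, $h_n$ is a staircase whose steps have width and height asymptotic to $\gamma^{-1}k^{1/2}(k/n)^\gamma$.

(1). If $\eta<\eta_0$, the steps vanish and (3) holds. Since $\chi(y)-y=O(e^{-\gamma y})$, it also holds for the true quantile.

(2). If $\eta=\eta_0$, every limit point of $h_n$ is a staircase with steps of size $1/\gamma$. By Theorem 3, (3) fails along every subsequence. Hence "almost every $\eta$" cannot be replaced by "every $\eta$" in Theorem 4.

(3). If $\eta>\eta_0$, the steps diverge. We have $y_{n+1}-y_n=O(1/k)$, so there are infinitely many $n$ for which $y_n$ lies within $O(1/k)$ of a jump of $\chi$, on whichever side we choose. The limiting profiles are the extremal functions $h_-$ and $h_+$ in the proof of Theorem 1. Thus $\limsup\varepsilon_n^\pm(a)=\beta(a)$: for the population value, ordinary rounding attains the one-sided worst case.

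## 6 Supplementary Materials

All proofs are given after the references.

---

# Supplementary Materials

## 1 Some known results

We write $\Rightarrow$ for convergence in distribution.

**Theorem A.1** (Borell 1975). *Let $G$ be a standard normal vector, $B$ a closed set, and $B^r$ its closed $r$-neighbourhood. Then $P(G\in B^r)\ge\Phi[\Phi^{-1}\{P(G\in B)\}+r]$.*

**Theorem A.2** (Theorem 18.11 in van der Vaart 1998). *Let $\zeta_n\Rightarrow\zeta$ in a metric space, where $\zeta$ takes values in a set $E_0$. Let $g_n$ and $g$ be measurable, and suppose that, along any subsequence, $v_n\to v\in E_0$ implies $g_n(v_n)\to g(v)$. Then $g_n(\zeta_n)\Rightarrow g(\zeta)$.*

**Theorem A.3** (Theorem 25.7 in Rockafellar 1970). *If differentiable convex functions on $\mathbb R^2$ converge pointwise to a finite differentiable function, then their gradients converge to its gradient uniformly on compact sets.*

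## 2 Preliminary lemmas

We may take $\log X_i=\gamma\chi(Y_i)$, where the $Y_i$ are independent standard exponential variables, and resample the $Y_i$. Define $W_n=(S_n,Z_n)$ by
$$S_n=k^{1/2}\Big[k^{-1}\sum_{i=0}^{k-1}\{\chi(Y_{n-i,n})-\chi(y_n)\}-\frac{\gamma_n}\gamma\Big],\qquad Z_n=k^{1/2}(Y_{n-k,n}-y_n).$$
Define $W_n^*$ by the same formulas in the resample, with the same nonrandom centring. Put
$$T_n=S_n-\kappa_nh_n(Z_n),\qquad T_n^*=S_n^*-\kappa_nh_n(Z_n^*).\tag{A.1}$$
With $\kappa_n=1-1/\log d_n$, we have exactly
$$T_n=\frac{k^{1/2}\log(\hat x/x_n^\circ)}{\gamma\log d_n},\qquad T_n^*=\frac{k^{1/2}\log(\hat x^*/x_n^\circ)}{\gamma\log d_n}.$$
With $\kappa_n=1$, we have $T_n=k^{1/2}(\hat\gamma-\gamma_n)/\gamma$ and $T_n^*=k^{1/2}(\hat\gamma^*-\gamma_n)/\gamma$. The arguments for the percentile interval use only $\kappa_n\to1$, so they apply to both estimators.

The first lemma is a joint and bootstrap version of the central limit theorem of Csörgő and Mason (1985).

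**Lemma A.1.** *Suppose that (B.1) and (B.2) hold. Then $W_n\Rightarrow W$, and the conditional law of $W_n^*-W_n$ converges weakly, in probability, to the law of $W$. Further, $\hat\gamma$ and $\hat\gamma^*$ tend to $\gamma$ in $P'$-probability.*

*Proof.* Let $e_i=\{\chi(Y_i)-\chi(y_n)\}_+$, $J_i=1\{Y_i>y_n\}$ and $v_i=(e_i,J_i)$. For large $n$, monotonicity and (B.1) give $\chi(y_n+x)-\chi(y_n)\le2(1+x)$ for all $x\ge0$. By dominated convergence, $(n/k)Ee_1^r\to r!$ for each integer $r\ge1$. Also $(n/k)Ee_1=\gamma_n/\gamma$. By Chebyshev's inequality,
$$k^{-1}\sum J_i\to1,\qquad k^{-1}\sum e_i^r\to r!\quad(r=1,2,3)\tag{A.2}$$
in probability. Since $k/n\to0$, Lyapunov's theorem gives $k^{-1/2}\sum(v_i-Ev_1)\Rightarrow W$. By (A.2), the same theorem applies conditionally to $k^{-1/2}\sum(v_i^*-v_i)$, with the same limit. It therefore suffices to show that
$$W_n=k^{-1/2}\sum(v_i-Ev_1)+o_{P'}(1),\qquad W_n^*=k^{-1/2}\sum(v_i^*-Ev_1)+o_{P'}(1).\tag{A.3}$$

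Let $N(y)=\sum1\{Y_i>y\}$. For fixed $z$, the variable $N(y_n+k^{-1/2}z)-N(y_n)$ has mean $-k^{1/2}z+O(1)$ and variance $O(k^{1/2})$. Divided by $k^{1/2}$, it tends to $-z$ in probability. By monotonicity, the convergence is locally uniform in $z$. Since $Z_n\le z$ if and only if $N(y_n+k^{-1/2}z)\le k$, we obtain
$$Z_n=k^{-1/2}\{N(y_n)-k\}+o_{P'}(1).$$
In particular $\chi(Y_{n-k,n})-\chi(y_n)=o_{P'}(1)$.

The sum in the definition of $S_n$ differs from $\sum e_i$ by $|N(y_n)-k|$ terms. Each comes from an observation between $y_n$ and $Y_{n-k,n}$. The difference is therefore at most
$$|N(y_n)-k|\,|\chi(Y_{n-k,n})-\chi(y_n)|=o_{P'}(k^{1/2}).$$
This proves the first half of (A.3). Under $P'$, the increments of the bootstrap counts have the same means as above, and their variances are again $O(k^{1/2})$. The other steps remain valid with ties, so the second half follows.

Finally, $\hat\gamma/\gamma=\gamma_n/\gamma+k^{-1/2}S_n-\{\chi(Y_{n-k,n})-\chi(y_n)\}\to1$ in probability, and likewise for $\hat\gamma^*$. □

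For $h\in\mathcal H$, let $A_h=\{(s,z):s\le h(z)\}$, so that $\pi_h(w)=P(w+W'\in A_h)$. Since $h$ is nondecreasing and $h(0)=0$,
$$\{s\le0,\ z\ge0\}\subset A_h,\qquad\{s>0,\ z\le0\}\cap A_h=\emptyset.\tag{A.4}$$
Hence $\pi_h$ has range $(0,1)$. As a Gaussian convolution of a bounded function, it is real analytic. Its level sets are therefore Lebesgue null, and $\pi_h(W)$ has no atoms. Put
$$e^-(h)=P\{\pi_h(W)<a\},\qquad e^+(h)=P\{\pi_h(W)>1-a\}.$$

**Lemma A.2.** *Suppose that Condition B holds and $h_n\to h$ in $\mathcal H$. Then $\varepsilon_n^\pm(a)\to e^\pm(h)$.*

*Proof.* On the scale of (A.1), the target is a number $b_n$, and $b_n\to0$ by (B.3). For $w=(s,z)$ and a law $\nu$ on $\mathbb R^2$, let
$$g_n(w,\nu)=\nu\{(s',z'):s+s'-\kappa_nh_n(z+z')\le b_n\}.$$
Suppose that $w_n\to w$ and that $\nu_n$ converges weakly to the law of $W'$. By Skorokhod's representation, take variables with laws $\nu_n$ that converge almost surely to $W'$. Almost surely, $z+Z'$ is a continuity point of $h$, and $s+S'\ne h(z+Z')$. By monotonicity, $h_n(t_n)\to h(t)$ whenever $t_n$ tends to a continuity point $t$. Thus the indicators converge almost surely, and $g_n(w_n,\nu_n)\to\pi_h(w)$.

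Lemma A.1 and Theorem A.2 now give $\Pi_n:=P^*(T_n^*\le b_n)\Rightarrow\pi_h(W)$. In the same way, $\tilde\Pi_n:=P^*(T_n^*<b_n)\Rightarrow\pi_h(W)$. Finally,
$$\{\tau_n<\xi_n(a)\}=\{\Pi_n<a\},\qquad\{\tilde\Pi_n>1-a\}\subset\{\tau_n>\xi_n(1-a)\}\subset\{\tilde\Pi_n\ge1-a\},$$
and the limit law has no atoms. □

**Lemma A.3.** *Let $0<a<1/2$. If $h\in\mathcal L$, then $e^-(h)=e^+(h)=a$. If $h\in\mathcal H\setminus\mathcal L$, then*
$$\Phi^{-1}\{e^-(h)\}+\Phi^{-1}\{e^+(h)\}<-2z_a.\tag{A.5}$$

*Proof.* If $h\in\mathcal L$, then up to a null set $A_h$ is a half-plane whose boundary contains the origin. In that case $\pi_h(W)$ is uniform. Conversely, if $A_h$ is a half-plane up to a null set, then (A.4) forces its boundary to contain the origin, and $h\in\mathcal L$.

Let $h\notin\mathcal L$. Change coordinates linearly so that $W$ becomes a standard normal vector $G$, and put $f=\Phi^{-1}\circ\pi_h$. For a unit vector $v$,
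$$\partial_v\pi_h(x)=E[\langle v,G\rangle1_{A_h}(x+G)].$$
The event $H=\{\langle v,G\rangle\ge-f(x)\}$ has probability $\pi_h(x)$, and $E[\langle v,G\rangle1_H]=\phi\{f(x)\}$. Therefore
$$\phi\{f(x)\}-\partial_v\pi_h(x)=E\big[\{\langle v,G\rangle+f(x)\}\{1_H-1_{A_h}(x+G)\}\big]>0.$$
Indeed, the integrand is nonnegative, and it vanishes almost surely only if $A_h$ is a half-plane up to a null set. Hence $|\nabla f|<1$ everywhere.

Let $B=\{f\le-z_a\}$. Then $B^{2z_a}\subset\{f<z_a\}$. The first set is closed and nonempty, and the second is open and is not the whole plane. By connectedness, their difference is a nonempty open set. Theorem A.1 gives
$$1-e^+(h)>P(G\in B^{2z_a})\ge\Phi[\Phi^{-1}\{e^-(h)\}+2z_a],$$
which is (A.5). □

**Lemma A.4.** *For $h\in\mathcal H$, the function $\lambda_h$ is nondecreasing and 1-Lipschitz, with $\lambda_h(0)=0$. The functional $D$ is bounded and continuous on $\mathcal H$, and $D(h)=0$ if and only if $h\in\mathcal L$.*

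*Proof.* The first statement holds because $z+h(z)$ vanishes at zero and increases at least at unit rate. For the same reason,
$$z<\lambda_h(x)<z'\quad\text{implies}\quad z+h(z)<x<z'+h(z').\tag{A.6}$$
Taking $z$ and $z'$ to be continuity points of $h$, we see that $h_m\to h$ implies $\lambda_{h_m}(x)\to\lambda_h(x)$. Since $|\lambda_h(x)|\le|x|$, $D$ is bounded, and it is continuous by dominated convergence.

We have $D(h)=0$ if and only if $\lambda_h(x)=\sigma x$ for some $\sigma\in[0,1]$. By (A.6), this is equivalent to $h(z)=(\sigma^{-1}-1)z$, with infinite slope when $\sigma=0$. □

**Lemma A.5.** *Let $\lambda:\mathbb R\to\mathbb R$ be 1-Lipschitz, and put*
$$\Lambda_{t,\delta}(x)=\frac{\lambda(t+\delta x)-\lambda(t)}\delta,\qquad \bar D(t,\delta)=\int\{\Lambda_{t,\delta}(x)-x\Lambda_{t,\delta}(1)\}^2\phi(x)\,dx.$$
*Then $\int_0^T\int_0^1\bar D(t,\delta)\,\delta^{-1}d\delta\,dt\le C(T+1)$ for all $T>0$, where $C$ is absolute.*

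*Proof.* Fix $x$. Let $R=\max(1,|x|)$ and $g=\lambda'1_{[-R,T+R]}$, so that $\|g\|_2^2\le T+2R$. For $0\le t\le T$ and $0<\delta\le1$,
$$\Lambda_{t,\delta}(x)-x\Lambda_{t,\delta}(1)=\delta^{-1}\Big(\int_t^{t+\delta x}g-x\int_t^{t+\delta}g\Big).$$
As a function of $t\in\mathbb R$, the right side has Fourier transform $\hat g(\omega)m(\delta\omega)/(i\delta\omega)$, where $m(u)=e^{ixu}-1-x(e^{iu}-1)$. We have $|m(-u)|=|m(u)|\le\min(R^2u^2,4R)$. By Plancherel's theorem, the integral of the square of the right side against $\delta^{-1}d\delta\,dt$ over $\mathbb R\times(0,\infty)$ equals
$$\|g\|_2^2\int_0^\infty|m(u)|^2u^{-3}du\le9R^4(T+2R).$$
Integrating against $\phi(x)\,dx$ completes the proof. □

**Lemma A.6.** *Suppose that (B.1) and (B.2) hold and $F$ is continuous. There are variables $r_n=o_P(1)$ such that $|T_n|\le z_a+r_n$ whenever the normal or the data tilting interval contains $x_n^\circ$.*

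*Proof.* For the normal interval this follows from $\hat\gamma\to\gamma$. For data tilting, let $q$ be admissible and put $w_i=nq_i$. Summing the inequality $wt\le w\log w-w+e^t$ gives, for any real $t_i$,
$$\sum(w_i-1)t_i\le z_a^2/2+\sum(e^{t_i}-1-t_i).$$
Take $t_i=\pm z_af_i/\|f\|_2$, where $f$ is a vector with $\max|f_i|/\|f\|_2=o_P(1)$. Then, uniformly in $q$,
$$\Big|\sum(w_i-1)f_i\Big|\le\{z_a+o_P(1)\}\|f\|_2.\tag{A.7}$$
With $f_i=\delta_i$, this gives $\sum w_i\delta_i=k+O_P(k^{1/2})$.

Next take $f_i=\delta_i\{\log(X_i/X_{n-k,n})-\hat\gamma\}$, so that $\sum f_i=0$. The numbers $\delta_i\log(X_i/X_{n-k,n})$ and $\gamma e_i$ differ for $O_P(k)$ indices, and uniformly by $o_P(1)$. By (A.2), $\|f\|_2^2=k\{\gamma^2+o_P(1)\}$ and $\max|f_i|=O_P(k^{1/3})$. Hence (A.7) gives $k^{1/2}|\hat\gamma(q)-\hat\gamma|\le\gamma z_a+o_P(1)$. Finally,
$$\log\{\hat x(q)/\hat x\}=\{\hat\gamma(q)-\hat\gamma\}\log d_n+\hat\gamma(q)\log\Big(k^{-1}\sum w_i\delta_i\Big).$$
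The last term is $O_P(k^{-1/2})$ uniformly in $q$, and $\log d_n\to\infty$. □

## 3 Proofs of Theorems

### 3.1 Proof of Theorem 1

Let $h_-(z)=-\infty$ for $z<0$ and $h_-(z)=0$ for $z\ge0$. Let $h_+(z)=-h_-(-z)$. Every $h\in\mathcal H$ satisfies $h_-\le h\le h_+$, and hence $\pi_{h_-}\le\pi_h\le\pi_{h_+}$.

Both $(S'/\sqrt2,-Z')$ and $(-S/\sqrt2,Z)$ have the law of $(V_1,V_2)$. Therefore
$$\pi_{h_-}(S,Z)=\Psi(-S/\sqrt2,Z),\qquad e^-(h_-)=\beta(a).$$
Since $\pi_{h_+}(w)=1-\pi_{h_-}(-w)$, we also have $e^+(h_+)=\beta(a)$. Thus
$$\max_{h\in\mathcal H}e^-(h)=\max_{h\in\mathcal H}e^+(h)=\beta(a).\tag{A.8}$$
Every subsequence of $(h_n)$ has a further subsequence that converges in $\mathcal H$. Lemma A.2 now gives (1).

The upper bound in (2) follows by taking $h=h_-$. For the lower bound, let $g(t)=\Phi(t+2z_a)-\Phi(t)$. This function has its maximum $1-2a$ at $t=-z_a$, and decreases thereafter. Put $b=\Phi^{-1}\{\beta(a)\}$. Fix $h$, and let $t=\max_\pm\Phi^{-1}\{e^\pm(h)\}$, so that $t\le b$.

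If $t\le-z_a$, then $1-e^-(h)-e^+(h)\ge1-2a\ge g(b)$. Otherwise, by Lemma A.3, the smaller error is at most $\Phi(-2z_a-t)$. Hence $1-e^-(h)-e^+(h)\ge g(t)\ge g(b)$. Finally, $g(b)$ is the left side of (2). □

### 3.2 Proof of Theorem 2

Let $\mathcal H_0$ consist of the $C^\infty$ functions $H$ with $H'>0$, $H(0)=0$, and $H(z)=z$ outside a bounded set. This class is dense in $\mathcal H$. To see this, truncate $h$ at $\pm m$, set it to zero on $[-2/m,2/m]$, smooth it with a nonnegative kernel supported on $[-1/m,1/m]$, and add $z/m^2$. Keep the result on $[-m,m]$, continue it increasingly until it joins the identity, and let $m\to\infty$. We may therefore choose $H_1,H_2,\ldots\in\mathcal H_0$ so that every $h\in\mathcal H$ is a limit point of the sequence.

Fix a nonzero, nonnegative $C^\infty$ function $\psi$ with support in $(1,2)$. For a sample size $n_j$ to be chosen, write $k_j=k(n_j)$, $t_j=\log(n_j/k_j)$ and $L_j=\log d_{n_j}$. Put
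$$r_j(x)=k_j^{-1/2}H_j(k_j^{1/2}x)-x-c_j^+\psi(x)-c_j^-\psi(-x),$$
where $c_j^\pm$ are determined by
$$\int_0^\infty r_j(x)e^{-x}dx=\int_{-\infty}^0r_j(x)e^{-x}dx=0.\tag{A.9}$$
For fixed $j$, as $n_j\to\infty$, we have $c_j^\pm=O(1/k_j)$ and $\sup|r_j|=O(k_j^{-1/2})$. Set $t_0=L_0=0$, and choose $n_j>n_{j-1}$ successively so large that

- $H_j(z)=z$ for $|z|\ge k_j^{1/2}$;
- $\sup|r_j|\le1/j$ and $|c_j^\pm|\sup|\psi'|<1$;
- $L_j>2$ and $t_j-2>t_{j-1}+L_{j-1}$.

Define
$$\chi(y)=y+\sum_jr_j(y-t_j),\qquad U(t)=\exp\{\gamma\chi(\log t)\}.$$
The summands have disjoint supports, contained in the intervals $(t_j-2,t_j+2)$. Thus $\chi$ is smooth, $\chi'>0$, $\chi(0)=0$, and $\chi(y)-y\to0$. The corresponding $F$ has the stated density and tail.

*Part (a).* We have $\chi(t_j)=t_j$. By (A.9), no summand contributes to $\int_0^\infty\chi(t_j+x)e^{-x}dx$, so $\gamma_{n_j}=\gamma$. The point $\log(1/p_{n_j})=t_j+L_j$ lies outside all the supports. Hence $x_{p_{n_j}}=p_{n_j}^{-\gamma}=x_{n_j}^\circ$.

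*Part (b).* For $|z|\le k_j^{1/2}$, we have $h_{n_j}(z)=H_j(z)$. So every $h\in\mathcal H$ is a limit point of $(h_{n_j})$. Apply Lemma A.2, (A.8) and the definition of $c(a)$.

*Part (c).* Fix $M>0$, and take a subsequence along which $h_n\to M\operatorname{sign}$. By Lemma A.1 and Theorem A.2, under $P'$,
$$(T_n,T_n^*)\Rightarrow(T,T^*)=\big(S-M\operatorname{sign}Z,\ S+S'-M\operatorname{sign}(Z+Z')\big).$$
By Lemma A.6, the coverage probabilities of the normal and data tilting intervals have upper limit at most $P(|S|\ge M-z_a)$ along this subsequence.

For the basic or studentized interval, let $R$ be the root evaluated at $x_{p_n}$, and let $R^*$ be its bootstrap version. In the basic case, divide both by $\gamma$. By Lemma A.1, $R^*-R=T_n^*-2T_n+o_{P'}(1)$. Coverage implies both $P^*(R^*\le R)\ge a$ and $P^*(R^*\ge R)\ge a$. It therefore implies $P^*\{T_n(R^*-R)\ge0\}\ge a$. By Markov's inequality and the portmanteau theorem, the coverage probability has upper limit at most
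$$a^{-1}P\{T(T^*-2T)\ge0\}\le a^{-1}P(|T^*|\ge2|T|)\le a^{-1}P(|S+S'|+2|S|\ge M).$$
Both bounds tend to zero as $M\to\infty$. □

### 3.3 Proof of Theorem 3

By compactness and Lemma A.4, $D(h_n)\to0$ if and only if all limit points of $(h_n)$ lie in $\mathcal L$. By Lemma A.2, (3) holds if and only if $e^-(h)=e^+(h)=a$ for every limit point $h$. By Lemma A.3, these two conditions are equivalent for each $a\in(0,1/2)$. □

### 3.4 Proof of Theorem 4

*Part (a).* The function $\chi$ belongs to $\mathcal H$, so $\lambda=\lambda_\chi$ is 1-Lipschitz. Put $t_{n,k}=\log(n/k)+\chi\{\log(n/k)\}$. Then $\lambda(t_{n,k})=\log(n/k)$. In the notation of Lemma A.5,
$$\lambda_{h_{n,k}}=\Lambda_{t_{n,k},\,k^{-1/2}},\qquad D(h_{n,k})=\bar D(t_{n,k},k^{-1/2}).$$
For $1\le k<n$, consider the rectangles
$$Q_{n,k}=\big[t_{n,k},\,t_{n,k}+\log(1+1/n)\big)\times\big((k+1)^{-1/2},\,k^{-1/2}\big].$$
They are disjoint, because $t_{n+1,k}-t_{n,k}\ge\log(1+1/n)$. The measure of $Q_{n,k}$ under $\delta^{-1}d\delta\,dt$ is at least $1/(8nk)$.

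For $(t,\delta)\in Q_{n,k}$, the Lipschitz property gives
$$|\Lambda_{t,\delta}(x)-\lambda_{h_{n,k}}(x)|\le2k^{1/2}/n+|x|/k\le(2+|x|)k^{-1/2}.$$
Hence $D(h_{n,k})\le2\bar D(t,\delta)+C_1/k$, with $C_1$ absolute. For $n\le N$, all the rectangles lie in $[0,T]\times(0,1]$, where $T=\log N+\chi(\log N)+1\sim2\log N$. Therefore
$$\sum_{n\le N}\sum_{k<n}\frac{D(h_{n,k})}{nk}\le16\int_0^T\!\!\int_0^1\bar D(t,\delta)\frac{d\delta}\delta\,dt+C_1\sum_{n\le N}\sum_{k\ge1}\frac1{nk^2}.$$
Lemma A.5 completes the proof of (a).

*Part (b).* We use an elementary fact about a bounded nonnegative sequence $(b_n)$. It tends to zero along a set of logarithmic density one if and only if its logarithmic averages $(\log N)^{-1}\sum_{n\le N}b_n/n$ tend to zero.

The set of $\eta$ with $\lfloor n^\eta\rfloor=k$ has length at most $1/(k\log n)$. Hence
$$\int_0^1\sum_{n\ge2}\frac{D(h_{n,\lfloor n^\eta\rfloor})}{n\log n}\,d\eta\le\sum_{n\ge2}\sum_{k<n}\frac{D(h_{n,k})}{nk(\log n)^2}.$$
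By (a), the terms with $2^j\le\log n<2^{j+1}$ contribute $O(2^{-j})$, so the right side is finite. Thus the series on the left converges for almost every $\eta$. Fix such an $\eta$. By Kronecker's lemma, the logarithmic averages of $D(h_n)$ tend to zero. So $D(h_n)\to0$ along a set $\mathcal N$ of logarithmic density one, and Theorem 3 gives (3) along $\mathcal N$.

Let $\Delta_n$ be the expectation of the supremum in (4), and fix $K>0$. Along $\{n\in\mathcal N:h_n(1)\le K\}$, every limit point of $h_n$ is a line $cz$ with $c\le K$. On a subsequence with this limit, the convergence is locally uniform. By (A.1),
$$T_n=S_n-cZ_n+o_{P'}(1),\qquad T_n^*-T_n=(S_n^*-S_n)-c(Z_n^*-Z_n)+o_{P'}(1).$$
By Lemma A.1, the law of $T_n$ converges to $N\{0,1+(1-c)^2\}$, and so does the conditional law of $T_n^*-T_n$, in probability. Pólya's theorem then shows that $\Delta_n\to0$ along $\{n\in\mathcal N:h_n(1)\le K\}$.

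It remains to show that large slopes are rare. Since $\chi$ is left-continuous,
$$\sum_{2\le n\le N}\frac{h_n(1)}n=\int\sum_{2\le n\le N}\frac{k^{1/2}}n\,1\{y_n\le y<y_n+k^{-1/2}\}\,d\chi(y).$$
Here $y_n=(1-\eta)\log n+O(1/k)$. For a given $y$, put $\nu=e^{y/(1-\eta)}$. Each $n$ that contributes satisfies $|\log(n/\nu)|=O(n^{-\eta/2})$. There are $O(\nu^{1-\eta/2})$ such integers, and each contributes $O(\nu^{\eta/2-1})$. The integrand is therefore bounded, and it vanishes for $y>\log N+1$. So the sum is $O(\log N)$.

By Markov's inequality, $\{n:h_n(1)>K\}$ has upper logarithmic density $O(1/K)$. Letting $K\to\infty$ shows that the logarithmic averages of $\Delta_n$ tend to zero. Hence (4) holds along a set of logarithmic density one, which we intersect with $\mathcal N$. □

### 3.5 Proof of Theorem 5

Take $\chi(y)=\lceil y^2\rceil^{1/2}+1-e^{-y}$ for $y>0$. This function is left-continuous and strictly increasing, so it defines a continuous $F$. Since $\chi(y)-y\to1$, (B.1) holds.

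Discard those $n$ for which $(1-\eta)^2(\log n)^2$ is within $1/\log n$ of an integer $j$. For each large $j$, the reciprocals of the discarded integers have sum $O(1/j)$. Up to $N$, the total is therefore $O(\log\log N)$, and the remaining set has logarithmic density one.

For fixed $z$,
$$(y_n+k^{-1/2}z)^2=(1-\eta)^2(\log n)^2+O(k^{-1/2}\log n).$$
On the remaining set, the ceiling term thus eventually makes no contribution to $h_n(z)$. So $h_n(z)=O(e^{-y_n})\to0$. The zero function belongs to $\mathcal L$, and Theorem 3 gives (3). Also $T_n\Rightarrow S$, which is $N(0,2)$. Lemma A.6 gives the bound for the other two intervals. □

### 3.6 Proof of Proposition 1

The variable $\Psi(V_1,V_2)$ has the law of $\pi_{h_-}(W)$. It has no atoms, and it charges every subinterval of $(0,1)$. Hence $\beta$ is continuous and strictly increasing.

The set $\{\Psi\le a\}$ is the disjoint union of $(-\infty,u_0]^2$, the set $\{(u,v):v>u_0,\ u\le u(v)\}$, and the reflection of the latter in the diagonal. Since $P(V_1\le u\mid V_2=v)=\Phi(v+\sqrt2u)$, formula (5) follows.

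The integrand in (5) equals $\partial_v\Psi=a\,\partial_v\log\Psi$, evaluated at $(u(v),v)$. Let $r=\{2\log(1/a)\}^{1/2}$ and $\ell_r(x)=r^{-2}\log\Psi(rx)$. The range $v>2r$ contributes at most $\Phi(-2r)=o(a)$ to the integral. Therefore
$$\frac{\beta(a)}{2ar^2}=\int_{u_0/r}^2\partial_v\ell_r\{u(rv)/r,\,v\}\,dv+o(1),\tag{A.10}$$
where $\partial_v$ denotes the partial derivative in the second argument.

The normal distribution function $\Psi$ is log-concave, so $\ell_r$ is concave. The density of $(V_1,V_2)$ is proportional to $e^{-Q/2}$, where $Q(u,v)=u^2+(u+\sqrt2v)^2$. By Laplace's method,
$$\ell_r(x)\to-I(x),\qquad I(x)=\tfrac12\min_{y\le x}Q(y).$$
The function $I$ is half the squared distance to $[0,\infty)^2$ in the norm $Q^{1/2}$. It is therefore convex and continuously differentiable, and its gradient is $\nabla Q/2$ at the minimizer. By Theorem A.3, $\nabla\ell_r\to-\nabla I$ uniformly on compact sets.

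The part of the curve $\{I=1/2\}$ with $v\ge u$ has two pieces. The first is the arc
$$(u,v)=\big(-\cos t,\ \cos(t+\pi/4)\big),\qquad0\le t\le3\pi/8.$$
On it $Q=1$ and both partial derivatives of $Q$ are nonpositive. The minimizer is thus the point itself, and $-\partial_vI=\sqrt2\sin t$. The second piece is the half-line $u=-1$, $v\ge1/\sqrt2$, on which $\partial_vI=0$.

For small $a$, the points $(u(rv)/r,v)$ in (A.10) lie in $[-1,0]\times[-1,2]$, because $-r\le\Phi^{-1}(a)\le u(\cdot)\le u_0\le0$. They satisfy $\ell_r=-1/2$. By convexity, $I$ crosses the level $1/2$ strictly along the diagonal and along each horizontal line with $v>-1$. Hence $u_0/r\to-\cos(3\pi/8)$, and the points converge to the curve just described. By bounded convergence, the integral in (A.10) tends to
$$\int_0^{3\pi/8}\sqrt2\,\sin t\,\sin(t+\pi/4)\,dt=\frac{3\pi}{16}+\frac14.$$
Thus $\beta(a)\sim(1+3\pi/4)\,a\log(1/a)$.

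Finally, $\beta(a)\ge a$ by (A.8) and Lemma A.3. The two bounds in (2) therefore differ by at most $a$, which is $o\{\beta(a)\}$. Hence $1-c(a)\sim\beta(a)$. □
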